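\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\tol}{\mathtt{tol}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ee}{\mathrm{e}}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{A Memory--Product Trade-off for the Incremental Singular Value Decomposition with Ill-Conditioned Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The weighted incremental singular value decomposition (SVD) reads the columns of an $m\times n$ matrix once and multiplies by the weight matrix $W$ twice per column. We study how many such products are needed when they are the only access to $W$. Let $n\le m/4$, and allow weights of condition number up to $\kappa$, where $\kappa\ge m^{11}$. First, we prove that every one-pass algorithm, randomized or not, that stores $O(bm)$ words of $O(\log\kappa)$ bits and attains the error $O(\sqrt n\,\tol)$ needs at least $cn/b-1$ products in the worst case, for a constant $c>0$. This holds for data of numerical rank one, for which a constant number of products suffices given a second pass or a Cholesky factor of $W$. Second, we show that a buffered randomized algorithm matches the bound on the same inputs, up to a constant factor, when $\log_2\kappa\le b\le n/\log_2\kappa$. The hard weights are dense, and the lower bound does not apply to well-conditioned mass matrices.
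\end{abstract}

\section{Introduction}

The incremental SVD of Brand~\cite{Brand} compresses a matrix $U\in\R^{m\times n}$ whose columns arrive one at a time and cannot be revisited. In model reduction the error is measured in a norm $\|x\|_W=(x^\top Wx)^{1/2}$. Fareed et al.~\cite{Fareed} adapted the method to this norm using only products $x\mapsto Wx$, so that $W$ need not be factored. Zhang~\cite{Zhang} then deferred most of the basis updates. He bounded the truncation error by $\sqrt n\,\tol$, plus $\tol$ for each discarded singular value.

After this restructuring almost all the time goes into projecting each column and measuring its residual, which takes two products with $W$. In the experiments of~\cite{Zhang} this step takes $116.4$ of $118$ seconds in the weighted case, against $33.5$ seconds for $W=I$. That paper closes by proposing to reduce this cost, for instance by batching columns or by first reducing the dimension $m$. This leads to the following question.
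\begin{quote}
\emph{How many products with $W$ does a one-pass method need to reach the accuracy $\sqrt n\,\tol$?}
\end{quote}
One might expect a number depending only on the numerical rank $r$. Indeed, $O(r)$ products suffice if the data can be read twice or if a factor of $W$ is available (Section~\ref{sec:existing}).

We show that this expectation fails for general weights. We establish two theorems. First, testing a buffer of $b$ columns with two random probes reduces the count to
\[
q\le 2\lceil n/b\rceil+4r\log_2\bigl(\sigma_1(U)/\tol\bigr)
\]
for every $W$, in exact arithmetic. The root-mean-square error is $O(\sqrt n\,\tol)$ whenever the first term dominates (Theorem~\ref{thm:upper}). Second, and this is the main result, the term $n/b$ is necessary. Let $n\le m/4$ and allow condition numbers up to $\kappa\ge m^{11}$. Then every one-pass algorithm that keeps $S$ bits, and has error $O(\sqrt n\,\tol)$ with probability $2/3$ on data of numerical rank at most one, needs
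\[
q+1\ge c\,\min\Bigl\{n,\ \frac{mn\log\kappa}{S}\Bigr\}
\]
(Theorem~\ref{thm:lower} and Corollary~\ref{cor:tight}). For a memory of $b$ vectors with $\log_2\kappa\le b\le n/\log_2\kappa$, the two bounds agree up to a constant factor on this class. Thus batching gives the largest possible saving there, and no preliminary dimension reduction can improve its order.

The proof hides a small eigenvalue of $W$ below the spectrum of a Wishart matrix. The data excite its eigenvector during one block of the stream. An algorithm that makes no product during that block cannot tell that the block matters, or which of its components to keep.

Section~\ref{sec:background} fixes the model and reviews earlier work. Section~\ref{sec:algorithm} gives the algorithm, Section~\ref{sec:lower} proves the lower bound, and the last section lists what remains open.

\section{Weighted incremental SVD and its cost}\label{sec:background}

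\subsection{Notation}

For a symmetric positive-definite $W\in\R^{m\times m}$ we write $\|X\|_W=\|W^{1/2}X\|_2$ and $\|X\|_{F,W}=\|W^{1/2}X\|_F$. An unmarked norm is the Euclidean or spectral norm. The weighted singular values $\sigma_1(X)\ge\sigma_2(X)\ge\cdots$ are those of $W^{1/2}X$, extended by zeros. The numerical rank $r$ of $U$ is the number of indices with $\sigma_i(U)>\tol$.

A \emph{Gaussian} matrix has independent $N(0,1)$ entries. The Wishart law $\mathcal W_d(\nu)$ is the law of $X^\top X$ for a Gaussian $X\in\R^{\nu\times d}$. We use two facts about Gaussian matrices, from~\cite{DS} and~\cite{SST} respectively:
\begin{equation}\label{eq:gauss}
\E\|X\|\le\sqrt\nu+\sqrt d\quad(X\in\R^{\nu\times d}),\qquad
\Pr\bigl(\|X^{-1}\|\ge x\bigr)\le\frac{2.35\sqrt\nu}{x}\quad(X\in\R^{\nu\times\nu}).
\end{equation}

\subsection{One-pass algorithms}

\begin{definition}\label{def:model}
A \emph{one-pass algorithm with $S$ bits and $q$ products} has a random seed, which it may reread at no cost, and keeps a state of $S$ bits between columns. When the column $u_j$ arrives, it computes the new state from $j$, $u_j$, the old state and the seed. This may be any measurable computation with exact real numbers, and it may adaptively request exact products $Wx$. On every input the total number of requests is at most $q$. The output $\widetilde U\in\R^{m\times n}$ is a function of the final state, the seed and the whole matrix $W$.
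\end{definition}

Products made after the stream are therefore free, and the rank of the output is unrestricted. The algorithm may depend on $m$, $n$, $\tol$ and the parameter $\kappa$ below.

\begin{definition}
The class $\mathcal C(\kappa)$ consists of the pairs $(W,U)$ with
\[
I\preceq W\preceq\kappa I,\qquad \sigma_2(U)\le\tol,\qquad \sigma_1(U)\le\sqrt\kappa\,\tol .
\]
An algorithm is \emph{$\Gamma$-accurate} on $\mathcal C(\kappa)$ if, for each such pair, $\|U-\widetilde U\|_W\le\Gamma\,\tol$ with probability at least $2/3$.
\end{definition}

\subsection{Existing remedies and lower bounds}\label{sec:existing}

Three known devices reach the error $O(\sqrt n\,\tol)$ in exact arithmetic with a number of products independent of $n$. With two passes, one can run the randomized range finder of Halko, Martinsson and Tropp~\cite{HMT} in the $W$-inner product, at a cost of $O(r)$ products. Square-root-free methods of this kind are developed in~\cite{SLK}. With a factorization $W=F^\top F$, one can apply a one-pass sketch~\cite{CW,TYUC} to $FU$, which needs $O(r)$ products with $F^\top$ before the stream. Balabanov and Nouy~\cite{BN} sketch weighted norms through such a factor. Finally, $F$ can be replaced by a polynomial approximation of $W^{1/2}$, at a cost of $O(r\sqrt\kappa\log\kappa)$ products. The last device explains why a lower bound of order $n$ calls for a condition number polynomial in $n$.

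The closest lower bounds concern products alone. Braverman, Hazan, Simchowitz and Woodworth~\cite{BHSW} showed that estimating the smallest eigenvalue of a $d\times d$ Wishart matrix takes $\Omega(d)$ products. Their tool is that the Schur complement left by adaptive products is again Wishart. Swartworth and Woodruff~\cite{SW} used it for rank testing, and Chewi et al.~\cite{Chewi} for Gaussian sampling. We use it in Lemma~\ref{lem:hide}, where we also have to control the eigenvector.

Lower bounds on memory alone for streaming low-rank approximation are given in~\cite{CW}. Neither kind of bound yields ours, because our problem is easy when either resource is unlimited. Trade-offs between memory and queries are known for convex optimization~\cite{MSSV}. We know of none for the weighted SVD.

\section{A buffered algorithm}\label{sec:algorithm}

\subsection{The idea}

If $Y=WQ$ is stored with the basis $Q$, then projecting a column needs no product. Only the residual test does, and a whole buffer can be tested through random combinations of its residuals. A combination that fails the test becomes a new basis vector. This is the adaptive range finder of~\cite{HMT}, applied block by block with a common basis. We analyze it here to show that the lower bound is attained.

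\subsection{The full algorithm}

\begin{algorithm}[ht]
\caption{Buffered weighted incremental SVD}\label{alg}
\textbf{Input:} stream $u_1,\dots,u_n$; products with $W$; $\tol$; buffer length $b$.
\begin{algorithmic}[1]
\State $Q,Y,V\gets[\,]$
\For{each block $B$ of $s=b$ consecutive columns ($s\le b$ for the last block)}
\Loop
\State $D\gets Y^\top B$;\quad $E\gets B-QD$
\State Draw Gaussian $g_1,g_2\in\R^s$; set $e_l=Eg_l/\|g_l\|$ and request $We_l$, $l=1,2$
\If{$\|e_l\|_W^2\le2\,\tol^2$ for $l=1,2$} \Comment{the test passes}
\State $V\gets[V\mid D]$; go to the next block
\EndIf
\State Choose $l$ with $\|e_l\|_W^2>2\,\tol^2$ and set $z=e_l/\|e_l\|_W$
\State $Q\gets[Q\mid z]$;\quad $Y\gets[Y\mid Wz]$;\quad append a zero row to $V$
\EndLoop
\EndFor
\State \Return $\widetilde U=QV$
\end{algorithmic}
\end{algorithm}

In Algorithm~\ref{alg} the vector $Wz$ is a multiple of $We_l$, so each test costs exactly two products. Since $Q^\top WQ=I$, an ordinary SVD of $V$ turns the output into a weighted thin SVD with no further product.

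\subsection{Complexity and accuracy}

\begin{thm}\label{thm:upper}
Let $W$ be positive definite, let $U$ have numerical rank $r$, and put $K=2r\log_2(\sigma_1(U)/\tol)$, with $K=0$ if $r=0$. In exact arithmetic, Algorithm~\ref{alg} creates at most $K$ basis vectors, requests at most $2(\lceil n/b\rceil+K)$ products, and stores $O(mb+(m+n)K)$ numbers. Moreover,
\begin{equation}\label{eq:upper}
\E\|U-\widetilde U\|_{F,W}^2\le2\ee\,(n+bK)\,\tol^2 .
\end{equation}
\end{thm}

\begin{proof}
\emph{Step 1: the size of the basis.} We use a volume argument familiar from greedy reduced bases~\cite{DPW}. For matrices $X$ and $\Psi=[\psi_1\mid\dots\mid\psi_k]$, let $\delta_i$ be the $W$-distance of $X\psi_i$ from the span of $X\psi_1,\dots,X\psi_{i-1}$. Then
\begin{equation}\label{eq:volume}
\prod_{i\le k}\delta_i^2=\det(\Psi^\top X^\top WX\Psi)\le\prod_{i\le k}\sigma_i(X)^2\|\psi_i\|^2 ,
\end{equation}
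by a QR factorization of $\Psi$, interlacing and Hadamard's inequality. The $i$th basis vector is the normalized residual of $U\psi_i$, where $\psi_i$ is a unit vector supported on one block, and $\delta_i^2>2\,\tol^2$. After $k$ basis vectors, \eqref{eq:volume} gives $2^k\le(\sigma_1(U)/\tol)^{2r}$, so $k\le K$. Every test either ends a block or adds a basis vector. The bounds on products and storage follow.

\emph{Step 2: one test.} Fix the history before a test, and put $A=E^\top WE\in\R^{s\times s}$ and $\rho=2\,\tol^2$. We claim that
\begin{equation}\label{eq:test}
\tr A\cdot\Pr(\text{the test passes})\le\ee s\rho .
\end{equation}
This is clear for $s=1$. For $s\ge2$ and Gaussian $g$,
\[
\Pr\bigl(g^\top(A-\rho I)g\le0\bigr)\le\E\exp\Bigl(-\frac{g^\top(A-\rho I)g}{2s\rho}\Bigr)
=\det\Bigl(\bigl(1-\tfrac1s\bigr)I+\frac A{s\rho}\Bigr)^{-1/2}.
\]
The determinant is at least $(1-1/s)^{s-1}\tr A/(s\rho)\ge\tr A/(\ee s\rho)$. Two independent probes give \eqref{eq:test}.

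\emph{Step 3: summation.} The squared error is the sum of $\tr A$ over the tests that pass. The block lengths $s$, summed over all tests, total at most $n+bK$. Summing \eqref{eq:test} over the tests and taking expectations gives \eqref{eq:upper}.
\end{proof}

To compare with the lower bound, we place the algorithm in the model of Definition~\ref{def:model}.

\begin{prop}\label{prop:bits}
There is an absolute constant $C_0$ such that, for $2\le n\le m\le\kappa$ and every integer $b$ with $\log_2\kappa\le b\le n/\log_2\kappa$, some one-pass algorithm with at most $C_0\,bm\log_2\kappa$ bits and $8n/b$ products is $8\sqrt n$-accurate on $\mathcal C(\kappa)$.
\end{prop}

\begin{proof}
Scale so that $\tol=1$. In Algorithm~\ref{alg}, compute $D$ as $(Y^\top Q)^{-1}Y^\top B$. Round the incoming columns, the matrix $D$ (before forming $E$), and the appended vectors $z$ and $Wz$ to multiples of $\eta=\kappa^{-\alpha}$. Call a quantity \emph{small} if its norm is at most $\eta$ times a fixed power of $\kappa$ that does not depend on $\alpha$. We take $\alpha$ to be a large absolute constant.

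The matrix $Y-WQ$ is small, since each of its columns consists of two rounding errors. Suppose that $\|I-Q^\top WQ\|\le1/2$. Then $\|(Y^\top Q)^{-1}\|\le4$, and $Q,Y,D,E$ are bounded by a fixed power of $\kappa$. The matrix $Y^\top E$ would vanish if $D$ were not rounded, so it is small, and hence so is $Q^\top WE$. A failed probe has $\|e_l\|_W>1$, so the new row and column of $I-Q^\top WQ$ are small. This bound uses the earlier entries only through the hypothesis $\|I-Q^\top WQ\|\le1/2$. By induction, $I-Q^\top WQ$ stays small.

The first $i$ basis vectors now span the same space as the vectors $U\psi_j+f_j$, $j\le i$, with unit $\psi_j$ and small $f_j$. The successive distances of these vectors satisfy $\delta_j^2\ge1.98$. Apply \eqref{eq:volume} to the product
\[
[\,U\mid10f_1\mid\dots\mid10f_k\,]\begin{bmatrix}\Psi\\ I/10\end{bmatrix}.
\]
The squared singular values of the first factor exceed those of $U$ by at most $0.01$. Thus $1.98^k\le1.01^{2k}\kappa$, and $k\le2\log_2\kappa$.

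The algorithm therefore stores $O(bm)$ numbers of $O(\log\kappa)$ bits and requests at most $2\lceil n/b\rceil+4\log_2\kappa\le8n/b$ products. On inputs outside $\mathcal C(\kappa)$ we stop it if it breaks down or would exceed these limits. Steps~2 and~3 above apply unchanged to the rounded data and bound the mean squared error by $6\ee n$. By Markov's inequality the error is at most $7\sqrt n$ with probability at least $2/3$. The rounding of the data adds less than $1$.
\end{proof}

\section{Lower bound analysis}\label{sec:lower}

\begin{thm}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $n\le m/4$ and $\kappa,\Gamma,\omega\ge1$. Every one-pass algorithm with $S\ge1$ bits and $q$ products that is $\Gamma$-accurate on $\mathcal C(\kappa)$ satisfies
\begin{equation}\label{eq:lower}
q+1\ge c\,\min\Bigl\{n,\ \frac{\omega mn}{S},\ \Bigl(\frac{\kappa}{16^{\omega}\,\Gamma^4m}\Bigr)^{1/7}\Bigr\}.
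\end{equation}
\end{thm}

The parameter $\omega$ is free. Taking it proportional to the word length gives matching bounds.

\begin{cor}\label{cor:tight}
Let $n\le m/4$, $\kappa\ge m^{11}$, and let $b\ge1$ be an integer. Let $q^\star$ be the least number of products of a one-pass algorithm with at most $C_0\,bm\log_2\kappa$ bits that is $8\sqrt n$-accurate on $\mathcal C(\kappa)$. Then $q^\star\ge c_0n/b-1$ for an absolute constant $c_0>0$. If $\log_2\kappa\le b\le n/\log_2\kappa$, then also $q^\star\le8n/b$.
\end{cor}

\begin{proof}
The upper bound is Proposition~\ref{prop:bits}. For the lower bound we may assume $m\ge16$, by taking $c_0\le1/4$. Then $\omega=(\log_2\kappa)/44\ge1$ and $16^\omega=\kappa^{1/11}$. The third term in \eqref{eq:lower} is at least $(m^9/(8^4n^2))^{1/7}\ge n$, and the second is at least $n/(44C_0b)$.
\end{proof}

\begin{rem}
Other constants in place of $8$ and $C_0$ change only $c_0$ in the lower bound. That bound also holds for the weaker accuracy $\Gamma=n$, or any fixed power of $n$, if the exponent $11$ is increased.
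\end{rem}

The proof of Theorem~\ref{thm:lower} uses one lemma for each resource.

\subsection{Hiding the smallest eigenvalue}

The first lemma couples a singular matrix with a nonsingular one. No answer distinguishes them, and their lowest eigenvectors are close. It matters that the distance between these vectors is proportional to the hidden eigenvalue $\lambda$, whereas the weighted norm of the eigenvector is of order $\sqrt\lambda$. Noise of an intermediate size will mask the first quantity without affecting the second.

\begin{lem}\label{lem:hide}
There is an absolute constant $C_1\ge1$ such that, for $d\ge2$ and $0<\lambda\le1/(C_1d^3)$, there are laws $\mathcal L_0,\mathcal L_1$ with the following property. For every deterministic procedure that makes at most $d-1$ adaptive products with a $d\times d$ matrix, there are jointly distributed positive semidefinite $A_0,A_1$ and unit vectors $\xi_0,\xi_1$ such that:
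\begin{enumerate}
\item[(a)] the procedure makes the same requests and gets the same answers on $A_0$ and on $A_1$;
\item[(b)] $\xi_0$ spans the kernel of $A_0$, and $A_1\xi_1=\lambda_1\xi_1$, where $\lambda_1=\lambda_{\min}(A_1)$;
\item[(c)] $(A_0,\xi_0)$ has law $\mathcal L_0$, and the law of $(A_1,\xi_1)$ is within $0.01$ of $\mathcal L_1$ in total variation;
\item[(d)] with probability at least $0.99$, we have $\lambda_1\ge\lambda$, $\|A_1\|\le C_1d$ and $\|\xi_1-\xi_0\|\le C_1d^2\lambda$.
\end{enumerate}
\end{lem}

\begin{proof}
\emph{Step 1: adaptive Cholesky coordinates.} This step is the Wishart conditioning argument of~\cite{BHSW}. Orthonormalize the requests and complete them to a basis $x_1,\dots,x_d$, so that $x_i$ is a function of $Ax_1,\dots,Ax_{i-1}$ and all requests are orthogonal to $x_d$. Let the columns of $H_i$ be an orthonormal basis of $\{x_1,\dots,x_i\}^\perp$, chosen as a function of these vectors. Starting from $B_0=A$, put
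\[
p_i=x_i^\top B_{i-1}x_i,\qquad
\ell_i=\frac{B_{i-1}x_i}{\sqrt{p_i}}=\sqrt{p_i}\,x_i+H_i\gamma_i,\qquad
B_i=B_{i-1}-\ell_i\ell_i^\top ,
\]
where $\gamma_i\in\R^{d-i}$ and $\ell_d=\sqrt{p_d}\,x_d$. Since $Ax_i=\sum_{j\le i}\ell_j\ell_j^\top x_i$, the first $i$ answers and the coordinates $(p_j,\gamma_j)_{j\le i}$ determine each other. Hence
\[
A=\Phi(p,\gamma):=\sum_{i\le d}\ell_i\ell_i^\top,\qquad \det A=p_1\cdots p_d ,
\]
for a map $\Phi$ determined by the procedure. Changing $p_d$ alone adds a multiple of $x_dx_d^\top$ to $A$ and changes no answer.

Suppose $A=X^\top X\sim\mathcal W_d(\nu)$ with $\nu\in\{d-1,d\}$, and let $y=Xx_1/\|Xx_1\|$. Then
\[
p_1=\|Xx_1\|^2,\qquad\gamma_1=(XH_1)^\top y,\qquad H_1^\top B_1H_1=(XH_1)^\top(I-yy^\top)XH_1 .
\]
As $XH_1$ is independent of $Xx_1$, these three are independent, with laws $\chi^2_\nu$, $N(0,I)$ and $\mathcal W_{d-1}(\nu-1)$. By induction, all coordinates are independent, the $\gamma_i$ are Gaussian, and $p_i\sim\chi^2_{\nu-i+1}$, where $\chi_0^2=0$.

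\emph{Step 2: the coupling.} Draw independent $p_i\sim\chi^2_{d-i}$ and Gaussian $\gamma_i$ for $i<d$, and $\zeta$ uniform on $[0,1]$. Put $\Pi=p_1\cdots p_{d-1}$ and $p_d=\Delta\ee^{\zeta}/\Pi$, with a number $\Delta$ chosen in Step~3. Define
\[
A_0=\Phi(p_1,\dots,p_{d-1},0,\gamma),\qquad A_1=\Phi(p,\gamma)=A_0+p_d\,x_dx_d^\top .
\]
By Step~1, (a) holds and $A_0\sim\mathcal W_d(d-1)$. Choose $\xi_0,\xi_1$ as in (b) with $\xi_0^\top\xi_1\ge0$, and multiply both by one independent random sign. The law $\mathcal L_0$ of $(A_0,\xi_0)$ does not depend on the procedure.

To define $\mathcal L_1$, let $A$ have density proportional to
\[
(\det A)^{-1/2}\,\mathbf 1[\Delta\le\det A\le\ee\Delta]
\]
with respect to $\mathcal W_d(d)$, and let $\xi$ be its lowest unit eigenvector with a random sign. This law does not depend on the procedure either. Let $\varphi_k$ be the $\chi^2_k$ density. Then $p^{-1/2}\varphi_{k+1}(p)\propto\varphi_k(p)$ and $p^{-1/2}\varphi_1(p)\propto p^{-1}\ee^{-p/2}$. So under $\mathcal L_1$ the $\gamma_i$ are Gaussian and independent of $p$, and $p$ has density proportional to
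\[
\ee^{-p_d/2}\cdot\prod_{i<d}\varphi_{d-i}(p_i)\cdot p_d^{-1}\,\mathbf 1[\Delta\le\Pi p_d\le\ee\Delta].
\]
Without its first factor, this is the density of the vector $p$ that we drew. Thus $\mathcal L_1$ is the law of $(A_1,\xi_1)$ conditioned on an acceptance that occurs with probability $\ee^{-p_d/2}$. The distance in (c) is therefore at most $\E(1-\ee^{-p_d/2})$.

\emph{Step 3: the choice of $\Delta$.} Let $\lambda_+$ be the least positive eigenvalue of $A_0$, and let $\Pi'$ be the product of its positive eigenvalues. Then $\Pi'$ is distributed as the determinant of a $\mathcal W_{d-1}(d)$ matrix, that is, as a product of independent $\chi^2_2,\dots,\chi^2_d$ variables. The variance of $\log\chi_k^2$ is $\sum_{j\ge0}(j+k/2)^{-2}\le2/k+4/k^2$. Hence $\log\Pi$ and $\log\Pi'$ each have variance at most $2\log d+9$. Also
\[
\E\log\Pi'-\E\log\Pi=\E\log\chi_d^2-\E\log\chi_1^2\le\log d+2 .
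\]
Put $g=\exp(\E\log\Pi')$, and note that $\sqrt{500(2\log d+9)}\le\frac14\log d+O(1)$. By Chebyshev's inequality and \eqref{eq:gauss}, there is an absolute constant $C$ for which each of the four statements
\begin{equation}\label{eq:good}
\frac{g}{Cd^{1/4}}\le\Pi'\le Cd^{1/4}g,\qquad
\Pi\ge\frac g{Cd^{5/4}},\qquad
\lambda_+\ge\frac1{Cd},\qquad\|A_0\|\le Cd
\end{equation}
fails with probability at most $1/500$. For $\lambda_+$ we apply \eqref{eq:gauss} after deleting one column of the Gaussian factor. Set $\Delta=\ee Cd^{1/4}g\lambda$. If \eqref{eq:good} holds and $C_1$ is large enough, then
\[
p_d\le\ee\Delta/\Pi\le\ee^2C^2d^{3/2}\lambda\le\min\{\lambda_+,\,1/500\}.
\]
This proves (c), and gives $\|A_1\|\le C_1d$ under \eqref{eq:good}.

\emph{Step 4: the lowest eigenpair.} Assume \eqref{eq:good}. In passing from $A_0$ to $A_1$, the ordered eigenvalues increase by nonnegative amounts with sum $p_d$. So $\lambda_1\le p_d$, and the product of the other eigenvalues of $A_1$ lies between $\Pi'$ and $\Pi'\ee^{p_d/\lambda_+}\le\ee\Pi'$. Since $\Delta\le\det A_1\le\ee\Delta$,
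\[
\lambda\le\frac{\Delta}{\ee\Pi'}\le\lambda_1\le\frac{\ee\Delta}{\Pi'}\le\ee^2C^2d^{1/2}\lambda .
\]
Next, $A_0\xi_1=\lambda_1\xi_1-p_d(x_d^\top\xi_1)x_d$, and $p_d(x_d^\top\xi_1)^2\le\lambda_1$ because $A_0\succeq0$. Therefore $\|A_0\xi_1\|^2\le2p_d\lambda_1$. The sine of the angle between $\xi_1$ and $\xi_0$ is at most $\|A_0\xi_1\|/\lambda_+$, so
\[
\|\xi_1-\xi_0\|\le2\sqrt{p_d\lambda_1}/\lambda_+\le2\ee^2C^3d^2\lambda .
\]
This proves (d).
\end{proof}

\subsection{Compressing for an unknown direction}

The second lemma is the standard indexing argument of communication complexity, in Gaussian form. The encoder does not know how the error will be measured, a situation studied in source coding by Martinian, Wornell and Zamir~\cite{MWZ}.

\begin{lem}\label{lem:compress}
Let $Z\in\R^{h\times L}$ be Gaussian, and let $M$ be a function of $Z$ with at most $2^S$ values. Let $w$ be uniform on the unit sphere of an $N$-dimensional subspace of $\R^h$, and let $\mathcal B$ be a random variable such that $(w,\mathcal B)$ is independent of $Z$. For $\omega\ge1$, every function $\widehat a$ of $(M,w,\mathcal B)$ satisfies
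\[
\Pr\bigl(\|\widehat a-Z^\top w\|\le2^{-\omega-1}\sqrt L\bigr)\le\frac{S/N+1}{\omega L}.
\]
\end{lem}

\begin{proof}
For fixed $w$, let $\iota(w)$ be the mutual information, in bits, between $Z^\top w$ and $M$. If $w_1,\dots,w_N$ are orthonormal, the vectors $Z^\top w_i$ are independent. Hence $\sum_i\iota(w_i)$ is at most the entropy of $M$, which is at most $S$. Averaging over a random orthonormal basis of the subspace gives $\E\,\iota(w)\le S/N$.

A ball of radius $\theta\sqrt L$ in $\R^L$ has volume at most $(2\pi\ee\theta^2)^{L/2}$. For $\theta=2^{-\omega-1}$, its Gaussian measure is thus at most $(\sqrt\ee\,\theta)^L\le2^{-\omega L}$. Fix $(w,\mathcal B)$ and let $P$ be the conditional probability of success. If $M$ were independent of $Z^\top w$, this probability would be at most $2^{-\omega L}$. The data-processing inequality, applied to the indicator of success, gives $\iota(w)\ge P\omega L-1$. Taking expectations completes the proof.
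\end{proof}

\subsection{Proof of the lower bound}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Suppose that \eqref{eq:lower} fails, with $c$ sufficiently small. Put
\[
d=20(q+1),\qquad L=\lfloor n/d\rfloor,\qquad h=m-d+1,\qquad\theta=2^{-\omega-1}.
\]
Then $d$ is less than $20c$ times each term of the minimum in \eqref{eq:lower}. In particular, $d\le n$ and $n/L\le2d$.

\medskip\noindent\textbf{Parameters.}
With $C_2=100(2\sqrt{C_1}+4)$, define
\[
\lambda=\frac{\theta^2}{(200C_1C_2)^2\,\Gamma^2d^5n},\qquad
\tau=100C_1d^2\lambda\sqrt L,\qquad
\mu=\frac{\tau^2dn}{m}.
\]
Then $\lambda\le1/(C_1d^3)$ and $\tau\le1$. After multiplying $W$ and $U$ by fixed scalars, we may replace the first condition of $\mathcal C(\kappa)$ by $\mu I\preceq W\preceq\kappa\mu I$ and take $\tol=C_2\sqrt{\mu m}$. Substitution gives, for an absolute constant $C_3$,
\begin{equation}\label{eq:params}
2\Gamma\,\tol=\theta\sqrt{\lambda L},\qquad
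1+\frac{C_1d}{\mu}\le C_3\,16^\omega\,\Gamma^4m\,d^7\le\kappa .
\end{equation}
The last inequality holds once $C_3(20c)^7\le1$.

\medskip\noindent\textbf{Construction.}
Draw the following independently:
\begin{itemize}
\item the seed of the algorithm, and a Haar orthogonal $O\in\R^{m\times m}$;
\item Gaussian $Z=[Z_1\mid\dots\mid Z_d]\in\R^{h\times dL}$ and $G=[G_1\mid\dots\mid G_d]\in\R^{m\times dL}$, in blocks of $L$ columns;
\item a uniform block index $t\in\{1,\dots,d\}$.
\end{itemize}
Let $\mathcal F\subset\R^h$ be the orthogonal complement of the columns of $Z_{<t}=[Z_1\mid\dots\mid Z_{t-1}]$. Its dimension is at least $h-n\ge m/2$. Draw $w$ uniformly from the unit sphere of $\mathcal F$, and let the columns of $H=H(w)$ be an orthonormal basis of $w^\perp\subset\R^h$. For a $d\times d$ matrix $A$ and a unit vector $\xi\in\R^d$, set
\[
W(A)=O\begin{bmatrix}A&0\\0&0\end{bmatrix}O^\top+\mu I,\qquad
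J(\xi)=O\begin{bmatrix}\xi w^\top\\H^\top\end{bmatrix},\qquad
U_s(\xi)=J(\xi)Z_s+\tau G_s .
\]
The matrix $J(\xi)\in\R^{m\times h}$ has orthonormal columns.

For $s<t$ we have $w^\top Z_s=0$, so $U_s(\xi)$ does not depend on $\xi$. A product with $W(A)$ takes one product with $A$. Hence, once the seed and $(O,t,w,Z_{<t},G_{<t})$ are fixed, the run of the algorithm on the first $t-1$ blocks is a deterministic procedure making at most $q\le d-1$ products with $A$. Apply the construction of Lemma~\ref{lem:hide} to this procedure, with fresh random variables, to obtain $(A_0,\xi_0,A_1,\xi_1)$. The construction is measurable in the fixed variables. Write $W_i=W(A_i)$ and $J_i=J(\xi_i)$, and put
\[
v=J_1w,\qquad a=Z_t^\top w .
\]
We compare three runs with the same seed. Each stream is padded with zero columns to length $n$.
\begin{center}
\begin{tabular}{l|c|l}
run&weight&blocks\\\hline
signal&$W_1$&$U_1(\xi_1),\dots,U_t(\xi_1)$\\
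hybrid&$W_1$&$U_1(\xi_0),\dots,U_t(\xi_0)$\\
null&$W_0$&$U_1(\xi_0),\dots,U_d(\xi_0)$
\end{tabular}
\end{center}
Let $\widetilde U_t$ denote block $t$ of the output. We say that a run \emph{recovers $a$} if $\|\widetilde U_t^\top v-a\|\le\theta\sqrt L$.

\medskip\noindent\textbf{Step 1: the signal run recovers $a$.}
The signal stream is $U=v\bar a^\top+U'$, where $\bar a\in\R^n$ equals $a$ on block $t$ and vanishes elsewhere. The nonzero blocks of $U'$ are $O\bigl[\begin{smallmatrix}0\\H^\top Z_s\end{smallmatrix}\bigr]+\tau G_s$ for $s\le t$. Let $G'$ consist of the first $d$ rows of $O^\top G$. If the bounds of Lemma~\ref{lem:hide}(d) hold, then
\[
\|U'\|_W\le\sqrt{C_1d}\,\tau\|G'\|+\sqrt\mu\,\bigl(\|Z\|+\|G\|\bigr).
\]
By \eqref{eq:gauss}, the right side has expectation at most $(2\sqrt{C_1}+4)\sqrt{\mu m}=\tol/100$. So with probability at least $0.98$, the bounds in (d) hold and the right side is at most $\tol$.

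In that event $\sigma_2(U)\le\tol$, and $W_1\preceq\kappa\mu I$ by \eqref{eq:params}. Also $\sigma_1(U)\le\sqrt{\kappa\mu}\,(\|Z\|+\|G\|)\le\sqrt\kappa\,\tol$. Thus the input belongs to $\mathcal C(\kappa)$.

If $(A_1,\xi_1)$ were drawn independently from $\mathcal L_1$, the input would be independent of the seed. The probability that it belongs to $\mathcal C(\kappa)$ and the error exceeds $\Gamma\,\tol$ would then be at most $1/3$. By (c), this probability is at most $1/3+0.01$ in our construction. Hence, with probability at least $2/3-0.03$, we have $\lambda_1\ge\lambda$ and
\[
\|\widetilde U-v\bar a^\top\|_W\le(\Gamma+1)\,\tol\le\theta\sqrt{\lambda L}.
\]
Since $v$ is a unit eigenvector of $W_1$ with eigenvalue $\lambda_1+\mu\ge\lambda$, the signal run then recovers $a$.

\medskip\noindent\textbf{Step 2: the hybrid run recovers $a$.}
The signal and hybrid inputs differ only in block $t$. Condition on all random variables except $G_t$. The two versions of this block are normal with covariance $\tau^2I$, and their means differ by $\|\xi_1-\xi_0\|\,\|a\|$ in the Frobenius norm. Their total variation distance is at most this quantity divided by $\tau$. Under (d), the distance is at most $\|a\|/(100\sqrt L)$, whose expectation is at most $0.01$. Allowing $0.01$ for the failure of (d), the hybrid run recovers $a$ with probability at least $2/3-0.05$.

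\medskip\noindent\textbf{Step 3: the null run does not know the block or the direction.}
We claim that
\begin{equation}\label{eq:indep}
(W_0,J_0)\ \text{ is independent of }\ (Z,G,t,w,\text{seed}).
\end{equation}
By (c), the conditional law of $(A_0,\xi_0)$ given $(O,Z,G,t,w,\text{seed})$ is always $\mathcal L_0$. So the three groups $O$, $(A_0,\xi_0)$ and $(Z,G,t,w,\text{seed})$ are independent. Let $\Lambda$ be the diagonal matrix of the $d-1$ positive eigenvalues of $A_0$. The columns of $\bigl[\begin{smallmatrix}\xi_0w^\top\\H^\top\end{smallmatrix}\bigr]$ form an orthonormal basis of the kernel of $\bigl[\begin{smallmatrix}A_0&0\\0&0\end{smallmatrix}\bigr]$. There is therefore an orthogonal $O'$, depending only on $(A_0,\xi_0,w)$, with
\[
W_0=OO'\begin{bmatrix}\Lambda&0\\0&0\end{bmatrix}(OO')^\top+\mu I,\qquad
J_0=OO'\begin{bmatrix}0\\I_h\end{bmatrix}.
\]
The matrix $OO'$ is Haar and independent of the other two groups. This proves \eqref{eq:indep}.

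The null run is determined by $(W_0,J_0,Z,G,\text{seed})$, so it is independent of $t$. It requests products in at most $q$ of the $d$ blocks. The probability that it requests one during block $t$ is thus at most $q/d\le0.05$.

\medskip\noindent\textbf{Step 4: the state is too small.}
Let $M$ be the state of the null run after block $t$. By (a), the null and hybrid runs coincide through block $t-1$, and they receive the same block $t$. If the null run requests no product during this block, then the hybrid run also reaches the state $M$.

Define $\widehat a$ as follows: resume the algorithm from $M$ with the weight $W_1$ and zero columns, and return $\widetilde U_t^\top v$. By Steps~2 and~3,
\begin{equation}\label{eq:success}
\Pr\bigl(\|\widehat a-a\|\le\theta\sqrt L\bigr)\ge2/3-0.1>1/2 .
\end{equation}
Now condition on $(W_0,J_0,t,Z_{<t},G,\text{seed})$. Then $M$ is a function of $Z_t$ with at most $2^S$ values. By \eqref{eq:indep}, $w$ is still uniform on the unit sphere of $\mathcal F$. The block $Z_t$ was not used to construct $w$ or $(A_0,\xi_0,A_1,\xi_1)$, so it is still Gaussian and independent of $(w,W_1,v)$. Lemma~\ref{lem:compress} applies with $\mathcal B=(W_1,v)$ and $N\ge m/2$. It bounds the probability in \eqref{eq:success} by
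\[
\frac{2S/m+1}{\omega L}\le\frac{4dS}{\omega mn}+\frac{2d}{n}\le120\,c .
\]
For $c\le1/240$ this contradicts \eqref{eq:success}.
\end{proof}

\section*{Conclusion}

We have determined how far the number of weight products in the incremental SVD of~\cite{Zhang} can be reduced when $W$ is ill-conditioned and accessible only through products. For $n\le m/4$ and $\kappa\ge m^{11}$, a memory of $b$ vectors saves at most a factor of order $b$, even at numerical rank one. Algorithm~\ref{alg} attains this saving on the same class for $\log_2\kappa\le b\le n/\log_2\kappa$. A larger saving requires something outside the model, such as a second pass, a factor of $W$, known structure, or better conditioning.

Two questions remain. First, we have not optimized the exponent $1/7$ in \eqref{eq:lower}. Polynomial approximation of $W^{1/2}$ gives the exponent $1/2$ from above, and the correct count for moderate condition numbers is unknown. Second, the construction needs a direction orthogonal to all earlier columns of $Z$, so it does not determine the trade-off for streams much longer than $m$.

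\end{document}
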